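# Escaping Behaviors in Constrained Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a connected undirected network of saturated discrete-time double integrators can fly apart under a linear consensus law that is locally stabilizing. Let $\alpha$ and $\beta$ be the position and velocity gains. If $\beta<\frac54\alpha$, every such network has a solution whose disagreement grows linearly in time. For two agents the constant $\frac54$ is exact. For larger networks it usually is not. On every topology other than a star or a triangle, and for a residual set of edge weights, escaping solutions exist if and only if $\beta<\frac32\alpha$.

## I. Introduction

Input saturation can defeat a consensus law that works near consensus. Yang, Meng, Dimarogonas and Johansson [1] proved that saturated discrete-time double integrators on any connected graph have periodic solutions when the gains satisfy $0<\alpha<\beta<\frac32\alpha$. The same authors proved global consensus for $0<\sqrt3\alpha<\beta<3/(2\lambda_N)$ in [2]. For a single double integrator, periodic solutions and global stability were studied by Yang, Stoorvogel and Saberi [3].

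The construction in [1] gives a solution for every sufficiently large half-period $m$, with amplitude of order $m^2$. Can one trajectory climb through all these amplitudes, so that the agents lose cohesion as well as consensus? We know of no earlier treatment of this question. For locally stabilizing gains we prove three results.

1. If $\beta<\frac54\alpha$, an escaping solution exists on every connected graph.
2. If $\beta\ge\frac54\alpha$, two agents always have bounded disagreement, although their periodic solutions persist up to $\frac32\alpha$.
3. On every connected topology other than a star or a triangle, a residual set of weights admits escaping solutions in the whole range $\beta<\frac32\alpha$. No weights allow escape beyond this range.

Thus boundedness for two agents does not carry over to networks. Escape requires switching times that accelerate while remaining integers. Two agents can only lengthen their half-period by a whole step. A larger network can gain one step over many half-periods, because an internal mode absorbs the rounding errors.

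The first construction is analogous to accelerator modes in Fermi–Ulam and switching Hamiltonian systems [4], [5]. The third uses irreducibility of a determinant to obtain a generic property of eigenvectors, an idea that appears for other operators in [6], [7]. See also [8], [9] on generic weighted Laplacians. Here we need linear independence of eigenvector entries while the eigenvalue is held at a prescribed algebraic value, and we prove this directly.

## II. Preliminaries and Notations

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $N\ge2$ vertices and positive edge weights $a_{ij}=a_{ji}$. The neighbors of $i$ form the set $\mathcal N_i$. The Laplacian is $L$, its largest eigenvalue is $\lambda_N$, and $|w|_L^2=w^TLw$.

A *leaf* is a vertex of degree one, and its edge is *pendant*. A *block* is a bridge or a maximal 2-connected subgraph. A single edge counts as a star. A set of weights is *residual* if it contains a countable intersection of dense open subsets of $(0,\infty)^{\mathcal E}$. Residual sets are dense.

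We write $\Delta f(k)=f(k+1)-f(k)$ and $h^+=\max\{h,0\}$.

We use Kronecker's theorem in the following form [10]. If $\psi:\mathbb R^d\to(\mathbb R/\mathbb Z)^J$ is a continuous homomorphism, then $b$ lies in the closure of its image if and only if $m\cdot b=0$ in $\mathbb R/\mathbb Z$ for every $m\in\mathbb Z^J$ with $m\cdot\psi\equiv0$.

## III. The Multi-agent Model

We consider the double integrator model of [1]:
$$
x(k+1)=x(k)+v(k),\qquad v(k+1)=v(k)+s(k),\qquad s=\sigma(u),\qquad u=-L(\alpha x+\beta v). \tag{1}
$$
Here $x,v\in\mathbb R^N$, and $\sigma(u)=\operatorname{sign}(u)\min\{1,|u|\}$ acts on each component. We always assume $0<\alpha<\beta$, and put
$$\rho=\beta/\alpha,\qquad \gamma=\beta-\alpha .$$
By the Jury test, the unsaturated system reaches consensus exactly when
$$
\lambda_N(2\beta-\alpha)<4. \tag{2}
$$
Such gains are called *locally stabilizing*. Every ratio $\rho>1$ is locally stabilizing when the gains are small enough.

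**Definition 1.** The *disagreement* of a solution is
$$W(k)=\max_{i,j}\big\{|x_i(k)-x_j(k)|+|v_i(k)-v_j(k)|^2\big\}.$$
The solution is *escaping* if $\liminf_{k\to\infty}W(k)/k>0$.

The next estimate is a routine Popov-type computation (compare [11]). We include it only to show that the later results are sharp.

**Proposition 1.** *Under (2), every solution has $W(k)=O(k)$. If also $\beta\ge\frac32\alpha$, then $W$ is bounded.*

*Proof.* Let $\Psi(u)=\sum_i\int_0^{u_i}\sigma$ and
$$E(k)=\Psi(u(k))+\tfrac\alpha2|v(k+1)|_L^2-\tfrac\alpha4|s(k)|_L^2 .$$
Write $s=s(k)$ and $s'=s(k+1)$. Since $\Psi$ is convex with 1-Lipschitz gradient, its increment is at most $s'^T\Delta u(k)-\frac12|s'-s|^2$. Substituting $\Delta u(k)=-L(\alpha v(k+1)+\gamma s)$ gives
$$
\Delta E(k)\le\tfrac{3\alpha-2\beta}{8}|s'+s|_L^2+\tfrac{2\beta-\alpha}{8}|s'-s|_L^2-\tfrac12|s'-s|^2 .
$$
By (2), the last two terms have a nonpositive sum. So $E$ grows at most linearly, and it does not increase if $\beta\ge\frac32\alpha$. Finally, $E$ controls $\|u\|_1+|v|_L^2$, and hence $W$, up to constants. ∎

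## IV. Main Results

A vector $\chi\in\{\pm1\}^N$ divides the agents into two classes. An edge is *crossing* if it joins different classes. Let $d_i$ be the total weight of the crossing edges at $i$.

### A. Arbitrary Graph Case

As in [1], take $\chi_i=(-1)^{\operatorname{dist}(i,1)}$, and let $\bar a$ be the least weight of a crossing edge. Then $d_i\ge\bar a$ for all $i$.

**Theorem 1.** *Let $\alpha<\beta<\frac54\alpha$, and let $m$ be an integer with $m\ge 4/(\bar a(5\alpha-4\beta))$. The solution of (1) with*
$$
x_i(0)=\chi_i\,\frac{2m-1}{16},\qquad v_i(0)=-\chi_i\,\frac{2m-1}{4} \tag{3}
$$
*is escaping. Its inputs are always saturated and alternate in sign on intervals of lengths $m,m+1,m+2,\dots$*

*Proof.* Apply the inputs $s_i=\chi_i$ for $m$ steps, and write $(x_i,v_i)=\chi_i(\tilde x,\tilde v)$. Then
$$\tilde x(m)=-\frac{2m+1}{16},\qquad \tilde v(m)=\frac{2m+1}{4}.$$
This is (3) with $m$ replaced by $m+1$ and the signs reversed.

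We check that the controller produces these inputs. We have $\chi_iu_i=2d_iw$, where $w=-(\alpha\tilde x+\beta\tilde v)$ is concave in $k$, and
$$
w(0)=\frac{(2m-1)(4\beta-\alpha)}{16},\qquad w(m-1)=\frac{2m(5\alpha-4\beta)+12\beta-11\alpha}{16}.
$$
Both values are at least $m(5\alpha-4\beta)/8\ge1/(2\bar a)$. Hence $\chi_iu_i(k)\ge1$ for $0\le k<m$, and the input pattern follows by induction.

On the interval of length $\ell$, after a sign change if needed, $\frac12\tilde v(\tilde v-1)-\tilde x$ equals $(4\ell^2-1)/32$. This interval occurs at times $k\sim\ell^2/2$, so the solution is escaping. ∎

### B. Two-agent Case

**Theorem 2.** *Let $N=2$ and assume (2). Every solution has bounded disagreement if and only if $\beta\ge\frac54\alpha$.*

*Proof.* Necessity is Theorem 1. Assume $\rho\ge\frac54$. In this proof $u=u_1=-u_2$, $s=\sigma(u)$ and $\lambda=2a_{12}$. From (1),
$$
u(k+1)-2u(k)+u(k-1)=-\lambda\big[\alpha s(k)+\gamma\,(s(k)-s(k-1))\big]. \tag{4}
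$$
A *run* is a maximal interval of times on which $s\equiv1$ or $s\equiv-1$. Every run is finite by (4). We show in three steps that the lengths of the runs are bounded.

**Step 1: Long runs.** Number the runs $n=0,1,\dots$ in order. Let run $n$ be $\{t_n+1,\dots,t_n+\ell_n\}$, with sign $\omega_n$. For $n\ge1$, (4) gives
$$\omega_n\Delta u(k)=\omega_n\Delta u(t_n)-\lambda\alpha(k-t_n)+O(1),\qquad t_n\le k\le t_n+\ell_n .$$
Maximality of the run gives $\omega_nu(t_n)<\omega_nu(t_n+\ell_n)$ and $\omega_nu(t_n+\ell_n+1)<\omega_nu(t_n+1)$. Summing the increments in these two inequalities yields
$$
\omega_n\Delta u(k)=\lambda\alpha\,(t_n+\ell_n/2-k)+O(1),\qquad t_n\le k\le t_n+\ell_n. \tag{5}
$$
In particular, bounded run lengths imply that $u$ is bounded. Since $\Delta u=-\lambda(\alpha(v_1-v_2)/2+\beta s)$, they also imply that $W$ is bounded.

Put $m_n=\min\{t_{n+1}-t_n,\ \ell_n+1\}$, which is $\ell_n$ or $\ell_n+1$. Suppose that $n\ge2$ and $m_n$ is large. By (4) and (5), $u$ crosses $[-1,1]$ with large slope at both ends of run $n$. So on each side there is a run of the opposite sign, separated from run $n$ by at most one time instant. Applying (5) to these runs, we obtain
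$$
m_n=t_{n+1}-t_n,\qquad m_{n-1}=t_n-t_{n-1},\qquad m_{n\pm1}=m_n+O(1). \tag{6}
$$

**Step 2: An identity for consecutive runs.** Let $h_j=1+\omega_ju(t_j)$. Then $h_j<2$ and $\omega_js(t_j)=-1+h_j^+$. Take $n$ as in (6), and assume $\omega_n=1$ by symmetry. Write $m=m_n$ and $m'=m_{n-1}$.

Let $G$ be the tent function with support $[t_{n-1},t_{n+1}]$ and peak $G(t_n)=1$. Direct summation gives
$$
\begin{aligned}
\sum_k G(k)\,[u(k+1)-2u(k)+u(k-1)]&=\frac{2-h_n-h_{n+1}}{m}+\frac{2-h_n-h_{n-1}}{m'},\\
\sum_k s(k)G(k)&=\frac{m-m'}{2}-1+h_n^+,\\
\sum_k s(k)\Delta G(k)&=-2+\frac{2-h_n^+}{m}+\frac{2-h_{n-1}^+}{m'} .
\end{aligned}
$$
Multiplying (4) by $G$ and summing by parts therefore gives
$$
\frac{\lambda\alpha}{2}\big[m-m'+2h_n^++4\rho-6\big]
=\frac{h_n+h_{n+1}-2+\lambda\gamma(2-h_n^+)}{m}+\frac{h_n+h_{n-1}-2+\lambda\gamma(2-h_{n-1}^+)}{m'} . \tag{7}
$$
Both numerators are bounded above. So, for a constant $C$,
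$$
m_n-m_{n-1}\le 6-4\rho-2h_n^++C/m_n . \tag{8}
$$

**Step 3: Every increase is undone.** Suppose that $m_n$ is large and $m_n>m_{n-1}$. These are integers, so (8) forces $\rho=\frac54$ and $m_n=m_{n-1}+1$. Condition (2) then reads $\lambda\gamma<\frac23$.

The left side of (7) is now $\lambda\alpha h_n^+$. The first numerator is at most $h_n^++h_{n+1}-2(1-\lambda\gamma)$, and the second is at most $h_n^+$. Since $1/m+1/m'<\lambda\alpha$, it follows that
$$h_{n+1}\ge2(1-\lambda\gamma)>\tfrac23 .$$
Now (8) at $n+1$ gives $m_{n+1}<m_n$, so $m_{n+1}\le m_{n-1}$.

Consequently, whenever $n\ge2$ and $m_n$ is large,
$$\min\{m_n,m_{n+1}\}\le\min\{m_{n-1},m_n\}.$$
These minima are therefore bounded. By (6), so are the $m_n$. ∎

### C. Generic Weight Case

**Theorem 3.** *Let $\mathcal G$ be neither a star nor a triangle. For each $\rho_0\in(1,\frac32)$ there is a dense open set of weights for which (1) has an escaping solution for all gains with $0<\alpha<\beta\le\rho_0\alpha$.*

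*Hence, for a residual set of weights and all locally stabilizing gains, the following are equivalent:*

1. *some solution has unbounded disagreement;*
2. *some solution is escaping;*
3. $\beta<\frac32\alpha$.

We first reduce the problem to a wave equation on the graph. Take any $\chi$ for which all $d_i>0$. Define $D=\operatorname{diag}(d_i)$, $X=\operatorname{diag}(\chi_i)$ and
$$Q=2D-XLX .$$
Thus $Q$ is the Laplacian with weight $a_{ij}$ on crossing edges and $-a_{ij}$ on the other edges. In particular $Q\mathbf 1=0$. For $z:\mathbb Z\to\mathbb R^N$, put
$$
\Box z(n)=z(n+1)-2z(n)+z(n-1)+2D^{-1}Qz(n).
$$
Call $z$ *accelerating* if $z(n)-(\kappa n^2+\kappa'n)\mathbf 1$ is periodic with an odd period, for some $\kappa>0$ and $\kappa'\in\mathbb R$. In that case $\Box z$ is periodic.

**Lemma 1.** *Let $z$ be accelerating, and put*
$$K(n)=\tfrac14\big[z(n-1)+2z(n)+z(n+1)\big],\qquad \delta(n)=\tfrac14\Box z(n).$$
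*Suppose that, for all $i$ and $n$,*
$$
K_i(n)\in\mathbb Z,\qquad \tfrac12-\rho<\delta_i(n)<\tfrac32-\rho . \tag{9}
$$
*Then (1) has an escaping solution. Up to a time shift, its input $s_i$ changes sign at the times $K_i(n)$, for large $n$.*

*Proof.* For large $n$ the sequences $K_i(n)$ are increasing. The sequence $\phi=K-z$ has an odd period $q$. So the periodic sequence
$$\eta_i(n)=\tfrac12\sum_{j=0}^{q-1}(-1)^j\phi_i(n-j)^2$$
satisfies $\eta_i(n)+\eta_i(n-1)=\phi_i(n)^2$. For real $t\in[K_i(n),K_i(n+1)]$, define
$$
P_i(t)=(-1)^n\Big[\tfrac12\big(t-z_i(n)\big)\big(t-z_i(n+1)\big)+\eta_i(n)\Big]. \tag{10}
$$
At $t=K_i(n)$, the one-sided derivatives agree by the definition of $K$. The one-sided values differ by $\pm[\eta_i(n)+\eta_i(n-1)-\phi_i(n)^2]=0$. Thus $P_i$ is $C^1$.

Since the $K_i(n)$ are integers, the sequences
$$x_i(k)=\chi_i\big(P_i(k)-\tfrac12\dot P_i(k)\big),\qquad v_i(k)=\chi_i\dot P_i(k)$$
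solve the double integrator with input $s_i(k)=(-1)^n\chi_i$ for $K_i(n)\le k<K_i(n+1)$. We must show that $(-1)^n\chi_iu_i(k)\ge1$ at these times.

Put $\tau=\rho-\frac12$, $t=k+\tau$ and $M=I-\frac12D^{-1}Q$. The rows of $M$ sum to one, and $\hat z:=Mz=K-\delta$. Since $|\ddot P_j|\le1$,
$$Xu(k)=-2\alpha DM\big(P(k)+\tau\dot P(k)\big)=-2\alpha DMP(t)+O(1).$$
For every $j$, the time $t$ is within bounded distance of $[K_j(n),K_j(n+1)]$. So (10) gives $P_j(t)$ with error $O(1)$. The differences $z_j(n)-\hat z_i(n)$ are bounded, and averaging with row $i$ of $M$ yields
$$
(-1)^n\chi_iu_i(k)=\alpha d_i\,\big(t-\hat z_i(n)\big)\big(\hat z_i(n+1)-t\big)+O(1).
$$
The two factors are at least $\tau+\delta_i(n)$ and $1-\tau-\delta_i(n+1)$. By (9) and periodicity, both exceed a fixed positive constant. Their sum tends to infinity, so their product does too, uniformly in $k$. Starting at a sufficiently late time, we therefore have a solution of (1).

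On the $n$th interval $k\sim\kappa n^2$, and (10) gives $\frac12\dot P_i^2-(-1)^nP_i\sim\kappa^2n^2/2$. Also $P_i-P_j=O(n)$ and $\dot P_i-\dot P_j=O(1)$. Taking $i$ and $j$ in different classes shows that $\liminf W(k)/k\ge\kappa$. ∎

*Proof of Theorem 3.* Let $\varepsilon=\frac32-\rho_0$. Let $\mathcal O$ be the set of weights for which there exist a vector $\chi$ with all $d_i>0$ and an accelerating sequence
$$
y:\mathbb Z\to\mathbb Z^N\quad\text{with}\quad \max_n\|\Box y(n)\|_\infty<\varepsilon . \tag{11}
$$
For these weights, Lemma 1 applies to $z=4y$ whenever $1<\rho\le\rho_0$. The set $\mathcal O$ is open, because $\Box y$ is periodic and depends continuously on the weights.

We prove in five steps that $\mathcal O$ meets every open ball $U$ of weights. The second assertion then follows by intersecting over a sequence $\rho_0\uparrow\frac32$ and using Proposition 1.

**Step 1: Choice of the classes.** There are two cases.

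(a) Suppose $\mathcal G$ is complete, so $N\ge4$. Shrink $U$ so that one edge, labelled $\{1,2\}$, is strictly the lightest throughout $U$. Take $\{1,2\}$ as one class.

(b) Suppose $\mathcal G$ is not complete. Choose vertices $1,2$ at distance two with $|\mathcal N_1\cup\mathcal N_2|\ge2$. To see that this is possible, take any pair at distance two. If it fails the condition, it consists of two leaves at a common vertex. That vertex has a non-leaf neighbor because $\mathcal G$ is not a star, and this neighbor can replace one of the leaves. Put $\chi_i=(-1)^{\operatorname{dist}(i,\{1,2\})}$. All edges at $1$ and $2$ are crossing.

In both cases the crossing edges form a connected spanning subgraph.

Call a block a *cone* if it has a vertex $c$ such that all its other vertices lie in the class opposite to $c$ and belong to no other block. Each of these other vertices has exactly one crossing edge, which goes to $c$. Merge them into one leaf, adding the weights of their edges to $c$.

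A sequence satisfying (11) on the merged graph gives one on the original graph, by copying the value at the leaf to the merged vertices. The induced map on weights is open. Cones do not occur in case (a). In case (b), the vertices $1$, $2$ and their common neighbors are not merged with anything, so the stated properties survive. We may therefore assume that *the only cones are the pendant edges*.

**Step 2: An adjustable eigenvalue.** The eigenvalues of $D^{-1}Q$ are real. Since $2D-Q=XLX$, the largest is $2$ and is simple. Let $\theta_*(a)<2$ be the second largest. It is a continuous function of the weight vector $a$.

In case (a) we have $d_1,d_2>2a_{12}$. The principal submatrix
$$\begin{pmatrix}d_1-a_{12}&a_{12}\\ a_{12}&d_2-a_{12}\end{pmatrix}$$
of $Q$ is then positive definite, so $\theta_*>0$. When all weights equal one, the eigenvalues of $D-Q$ are $2$, $N-2$ and $\pm\sqrt{2(N-2)}$. Thus $\det(Q-D)$ is a nonzero polynomial, and $\theta_*\ne1$ on a dense open set.

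In case (b), the principal submatrix of $Q-D$ on $\{1,2\}$ is zero. Rows $1$ and $2$ of $Q-D$ are linearly independent on a dense open set of weights. There $Q-D$ has a principal submatrix $\left(\begin{smallmatrix}0&Y\\ Y^T&*\end{smallmatrix}\right)$ with $Y$ invertible of order two. So $Q-D$ has at least two positive eigenvalues, and $\theta_*>1$.

Shrink $U$ so that on $U$ we have $\theta_*\in(0,2)\setminus\{1\}$ and $\|D^{-1}Q\|_\infty\le R$ for some constant $R$.

For fixed $\theta\notin\{0,1,2\}$, the polynomial $a\mapsto\det(Q-\theta D)$ is nonzero. To see this, keep only a spanning tree of crossing edges. A single edge of weight $t$ has determinant $t^2\theta(\theta-2)$, and attaching a leaf of small weight $t$ multiplies a nonzero determinant by $(1-\theta)t+O(t^2)$.

It follows that $\theta_*$ is not constant on $U$. Hence $\theta_*(U)$ contains an open interval.

**Step 3: Irreducibility.** Let $\mathcal V'$ be the set of non-leaves and $N'=|\mathcal V'|$. Define
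$$
\Phi_\theta(a)=\frac{\det(Q-\theta D)}{\theta\prod_{e\text{ pendant}}a_e}.
$$
This is a form of degree $N'$ in $a$, with coefficients in $\mathbb Z[\theta]$. We claim that it is irreducible over $\mathbb C$ for all but finitely many $\theta$.

Its constant coefficient in $\theta$ is given by the matrix-tree theorem, and its leading coefficient comes from $\det D$:
$$
\Phi_0=-(\operatorname{tr}D)\prod_BT_B,\qquad \Phi_\infty=\pm\prod_{i\in\mathcal V'}d_i . \tag{12}
$$
Here $B$ ranges over the blocks that are not pendant edges, and $T_B$ is the spanning tree polynomial of $B$ in the signed weights of $Q$. It has degree $|B|-1$, where $|B|$ counts vertices.

Each $T_B$ is irreducible, by the following standard argument. It is multilinear, so a factorization would split the edges into two nonempty sets, each meeting all spanning trees in a fixed number of edges. Two edges from different sets lie on a common cycle. Exchanging them in a suitable spanning tree contradicts this.

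For a crossing edge $e$, the degree of $\Phi_\theta$ in $a_e$ is at most $r_e=|e\cap\mathcal V'|$, because $a_e$ occurs in only two rows. Equality holds for both forms in (12).

Suppose that $\Phi_\theta=FG$ nontrivially for infinitely many $\theta$. For infinitely many of these, $F$ has the same total degree $p$, where $0<p<N'$, and the same degree $p_e$ in each crossing weight. Consider all products of forms $F,G$ such that, for every crossing edge $e$,
$$\deg F=p,\quad \deg_{a_e}F\le p_e,\qquad \deg G=N'-p,\quad \deg_{a_e}G\le r_e-p_e .$$
This set is Zariski closed, since its projectivization is the image of a product of two projective spaces. It therefore contains every $\Phi_\theta$, and also $\Phi_\infty=\lim_{\theta\to\infty}\theta^{1-N}\Phi_\theta$. In the resulting factorizations of $\Phi_0$ and $\Phi_\infty$, all the degree bounds are equalities.

Exchanging the names of the factors if needed, assume that $\operatorname{tr}D$ divides $G$ at $\theta=0$. Up to constants, $F$ is then $\prod_{B\in\mathcal B}T_B$ at $\theta=0$, for a nonempty family $\mathcal B$ of non-pendant blocks. At $\theta=\infty$ it is $\prod_{i\in Z}d_i$, for some $Z\subset\mathcal V'$. Comparing degrees gives
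$$
|Z|=\sum_{B\in\mathcal B}(|B|-1),\qquad |e\cap Z|=\begin{cases}1,&e\text{ lies in a block of }\mathcal B,\\0,&\text{otherwise,}\end{cases}
$$
for every crossing edge $e$.

The crossing edges of any block connect all its vertices. So a vertex of $Z$ lies only in blocks of $\mathcal B$, and for $B\in\mathcal B$ the set $Z\cap B$ is one of the two classes of $B$. Hence
$$|Z|\le\sum_{B\in\mathcal B}|Z\cap B|\le\sum_{B\in\mathcal B}(|B|-1)=|Z| .$$
Equality means that each vertex of $Z$ lies in only one block, and that $Z$ contains all but one vertex of each $B\in\mathcal B$. So each $B\in\mathcal B$ is a cone. This contradicts Step 1 and proves the claim.

**Step 4: A resonant mode with independent entries.** For every sufficiently large prime $q$, there is a primitive $q$th root of unity $\zeta$ such that
$$\theta=1-\nu,\qquad \nu=\operatorname{Re}\zeta\ne0,$$
lies in the interior of $\theta_*(U)$ and $\Phi_\theta$ is irreducible. Fix such a $q$ with $q>(20+8R)/\varepsilon$.

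Choose $a',a''\in U$ with $\theta_*(a')<\theta<\theta_*(a'')$, such that their $2|\mathcal E|$ coordinates are algebraically independent. Some point $a=(1-t)a'+ta''$, with $0<t<1$, has $\theta_*(a)=\theta$.

The field $\mathbb Q(a,a',t)$ contains the coordinates of $a''$. So $\mathbb Q(a)$ has transcendence degree at least $|\mathcal E|-1$. Thus $a$ is a generic point of the irreducible hypersurface $\Phi_\theta=0$: every polynomial with algebraic coefficients that vanishes at $a$ is divisible by $\Phi_\theta$.

Let $g\neq0$ be a real vector with $Qg=\theta Dg$ at these weights. A leaf $l$ with neighbor $c$ has $g_l=g_c/\nu$. Eliminating the leaves gives $H(a)g'=0$, where $g'=(g_i)_{i\in\mathcal V'}\ne0$. The $N'\times N'$ matrix $H$ is linear in the weights, has algebraic coefficients, and has determinant a nonzero constant multiple of $\Phi_\theta$.

We claim that *the entries of $g'$ are linearly independent over the algebraic numbers*. Suppose $b^Tg'=0$ for an algebraic vector $b$. Then $b^T\operatorname{adj}H(a)=0$, since the adjugate is either zero or has all its columns proportional to $g'$. The entries of $b^T\operatorname{adj}H$ are therefore divisible by $\Phi_\theta$. They have degree at most $N'-1$, so they vanish identically. Since $\det H\not\equiv0$, we get $b=0$.

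**Step 5: Rounding to integers.** Apply Kronecker's theorem to the map
$$\mathbb C\ni A\longmapsto\big(\operatorname{Re}(A\zeta^n)\,g_i/\nu \bmod 1\big)_{i\in\mathcal V',\ 0\le n<q}.$$
An integer array $(m_{in})$ annihilates this map exactly when $\sum_ig_i\sum_nm_{in}\zeta^n=0$. By Step 4, each inner sum must vanish. Since $q$ is prime, $m_{in}$ does not depend on $n$. Such an array also annihilates the point $(-n^2/q)_{i,n}$, because
$$\sum_{n=0}^{q-1}\frac{n^2}{q}=\frac{(q-1)(2q-1)}{6}\in\mathbb Z\qquad(q\ge5).$$
Hence there are $A\in\mathbb C$ and $q$-periodic sequences $\xi_i$, with $|\xi_i(n)|<1/q$, such that
$$w_i(n)=\frac{n^2}{q}+\operatorname{Re}(A\zeta^n)\frac{g_i}{\nu}+\xi_i(n)\in\mathbb Z\qquad(i\in\mathcal V',\ n\in\mathbb Z).$$
Put $y_i(n)=w_i(n-1)+w_i(n+1)$ for $i\in\mathcal V'$. For a leaf $l$ with neighbor $c$, put $y_l(n)=2w_c(n)$. Then $y$ is integer-valued, and
$$y(n)=\frac{2n^2}{q}\mathbf 1+2\operatorname{Re}(A\zeta^n)\,g+\xi'(n),$$
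where $\xi'$ is $q$-periodic and $\|\xi'(n)\|_\infty\le4/q$. In particular, $y$ is accelerating.

The operator $\Box$ sends the first term to $\frac4q\mathbf 1$. It annihilates the second term, because $2\nu-2+2\theta=0$. Therefore
$$\|\Box y(n)\|_\infty\le\frac4q+(4+2R)\frac4q<\varepsilon .$$
So $a\in\mathcal O\cap U$, which completes the proof. ∎

**Remark 1.** The escaping solutions of Theorems 1 and 3 exist however small the gains are, since only their ratio matters. For locally stabilizing gains, Proposition 1 shows that their linear growth is of the largest possible order.

## V. Illustrative Examples

### A. The Seven-agent Network

The double integrator example in [1] has $\alpha=0.4$, $\beta=0.42$, $\bar a=0.5$ and a solution of period $22$. Theorem 1 applies to it with $m=25$. Start agents $1,5,6,7$ at $(x,v)=(\frac{49}{16},-\frac{49}{4})$, and agents $2,3,4$ at the opposite point. The inputs then alternate on intervals of lengths $25,26,27,\dots$, and the solution escapes.

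### B. A Four-agent Network Beyond the Two-agent Threshold

Take the four-cycle with
$$a_{12}=5,\qquad a_{23}=a_{41}=10,\qquad a_{34}=2,\qquad \chi=(1,-1,1,-1).$$
The vector $g=(4,4,-5,-5)^T$ satisfies $D^{-1}Qg=\frac32g$. Let $c(n)=2\cos(2\pi n/3)$ and
$$z_i(n)=\frac{n(n+3)}{6}-\frac7{36}-\frac49\,g_i\,c(n).$$
Then
$$K_i(n)=\frac{n(n+3)}6-\frac{1+g_ic(n)}9\in\mathbb Z,\qquad \delta_i(n)=\frac1{12}.$$
By Lemma 1, this network has an escaping solution whenever $\alpha<\beta<\frac{17}{12}\alpha$. In the $j$th group of three half-periods, agents $1,2$ use the lengths $j+2,\,j+1,\,j$, and agents $3,4$ use $j-1,\,j+1,\,j+3$.

For instance, $\alpha=0.05$ and $\beta=0.07$ are locally stabilizing, since $\lambda_N\le30$. With these gains the cycle has an escaping solution. By Theorem 2, each of its four edges taken alone has only solutions with bounded disagreement.

## VI. Conclusion

Locally stabilizing gains can give unbounded disagreement in networks of saturated double integrators. Escape is possible on every connected graph when $\beta/\alpha<\frac54$, on some graphs but not all when $\frac54\le\beta/\alpha<\frac32$, and on none when $\beta/\alpha\ge\frac32$. The exact threshold is $\frac54$ for two agents. It is $\frac32$ for a residual set of weights on every connected topology other than a star or a triangle.

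We have not determined the threshold for the triangle or for stars with at least three agents. We also do not know whether the residual set in Theorem 3 can be taken to have full measure, or whether escaping initial states can have positive measure.

## References

[1] T. Yang, Z. Meng, D. V. Dimarogonas and K. H. Johansson, "Periodic behaviors in constrained multi-agent systems," arXiv:1402.1862, 2014.

[2] T. Yang, Z. Meng, D. V. Dimarogonas and K. H. Johansson, "Global consensus for discrete-time multi-agent systems with input saturation constraints," *Automatica*, vol. 50, 2014.

[3] T. Yang, A. A. Stoorvogel and A. Saberi, "Dynamic behavior of the discrete-time double integrator with saturated locally stabilizing linear state feedback laws," *Int. J. Robust Nonlinear Control*, vol. 23, 2013.

[4] V. Zharnitsky, "Instability in Fermi–Ulam 'ping-pong' problem," *Nonlinearity*, vol. 11, 1998.

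[5] M. Arnold and V. Zharnitsky, "Pinball dynamics: unlimited energy growth in switching Hamiltonian systems," arXiv:1303.5510, 2013.

[6] L. Alon, "Generic Laplace eigenfunctions on metric graphs," arXiv:2203.16111, 2022.

[7] T. Emmrich, "Chebotarëv's nonvanishing minors for eigenvectors of random matrices and graphs," arXiv:2304.12075, 2023.

[8] C. Poignard, T. Pereira and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: structural genericity properties," arXiv:1704.01677, 2017.

[9] S. Pineda Montoya, E. Gallego González, J. Porras Barrera and J. H. Rúa Muñoz, "Laplacian eigenvectors of generically weighted graphs have pairwise distinct coordinates," arXiv:2611.21979, 2026.

[10] N. Bourbaki, *General Topology*, Chapter VII, §1.

[11] E. I. Jury and B. W. Lee, "On the stability of a certain class of nonlinear sampled-data systems," *IEEE Trans. Automatic Control*, vol. 9, 1964.
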